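# Near-optimal investment for a defined contribution pension fund under imperfect information: a sharp fund theorem for a fixed number of hidden states

Claude

*Autonomous unpublished manuscript*

**Highlights**

- With $n$ hidden states, $O(\log^{2n-2}(1/\varepsilon))$ dynamic funds give accuracy $\varepsilon$ in a given market.
- The exponent $2n-2$ cannot be lowered.
- For fixed $n$ and finitely supported rational data, the funds are computed in polynomial time.
- For variable $n$ and observed returns, approximating the efficient frontier is PSPACE-hard.

**Keywords:** Imperfect information; Hidden Markov model; Defined contribution pension fund; Mean–variance criterion; Fund separation

**Abstract.** This paper studies the $T$-period mean–variance problem of a defined contribution pension fund in a market with $n$ hidden Markov states. Returns and salary growth have finite second moments, and returns are non-degenerate. The investor observes either a signal alone, or the signal together with returns and salary. We construct dynamic funds that do not depend on the prior, the wealth, the salary or the target. If all transition and prior probabilities are at least $\gamma$, then for fixed $n$ a number $O\big((\log(1/\gamma)\log(4T/\varepsilon))^{n-1}\big)$ of funds attains the optimal quadratic loss within a factor $1+\varepsilon$. This order is optimal for $T\ge2$, $\gamma\le1/(3n)$ and small $\varepsilon\le\min\{\gamma,1/T\}$. For arbitrary transition matrices and priors, we obtain an additive error bound. Both bounds yield guarantees for the whole efficient frontier when the market is feasible and $\varepsilon$ is small. For fixed $n$ and finitely supported rational data, the additive construction runs in time polynomial in the input length and $\log(1/\varepsilon)$. When $n$ is part of the input and returns are observed, approximating the frontier within any constant factor is PSPACE-hard.

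## 1. Introduction

The member of a defined contribution (DC) pension plan bears investment and salary risk for several decades. Over such a horizon the economy passes through regimes that cannot be observed directly. An investment rule must therefore learn the regime, and it must remain computable over hundreds of periods.

Li and Ng (2000) solved the multi-period version of the problem of Markowitz (1952). Çakmak and Özekici (2006) added observable regimes, and Yao et al. (2016) treated a DC plan in that setting. Zhang et al. (2018) made the regime hidden. Their Theorems 4.1 and 4.2 give a backward recursion for the strategy and the efficient frontier, together with a three-fund interpretation.

Two difficulties remain in that solution. First, its coefficients depend on the filter and hence on the whole signal history. With $m$ signal values, the recursion runs over a tree with up to $m^T$ leaves. Second, its Bellman equation neglects the dependence between realized wealth and the hidden state. Section 6 gives a two-period market in which no strategy attains the resulting frontier.

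Quadratic hedging theory describes optimal strategies exactly, both when prices are observed (Schweizer, 1995; Černý and Kallsen, 2007) and, in continuous time, under restricted information (Mania et al., 2008). These descriptions involve conditional expectations given the entire history. The usual numerical remedies for partially observed problems are filter quantization (Corsi et al., 2009) and finite observation windows under filter stability (Kara and Yüksel, 2022). Their error bounds decay as a power of the number of grid points or windows. We know of no earlier method for the present problem whose cost is polynomial in both $T$ and $\log(1/\varepsilon)$.

Under the moment and non-degeneracy assumption of Section 2, our findings are as follows.

(i) For fixed $n$, a constant mix of a few dynamic funds is nearly optimal. Their number is polylogarithmic in $1/\varepsilon$. It is also polylogarithmic in $T$ if transition and prior probabilities are bounded below, and polynomial in $T$ otherwise. The frontier of the funds comes from matrices indexed only by time and regime. For finitely supported rational data, funds with additive error $\varepsilon$ are computed in polynomial time (Theorems 4.1 and 4.2).

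(ii) At high accuracy, the number of funds has optimal order (Theorem 5.1).

(iii) When returns are observed, the restriction to fixed $n$ cannot be removed from the running time bound unless P = PSPACE (Theorem 5.2).

Lemma 4.1 adapts a technique from parametric elliptic equations, namely power series expansions (Bachmayr and Cohen, 2017) on dyadic boxes (Cohen et al., 2023, Lemma 3.1). The exponent $2n-2$ also appears in the upper bound of the latter paper. Our contribution is to apply this compression period by period without amplifying the errors, to control its bit complexity, and to prove the lower bounds. The hardness proof uses the hidden-clause device of Papadimitriou and Tsitsiklis (1987), although here decisions affect neither the regime nor the observations. It was also suggested by the link between Boolean formulas and effective resistance (Jeffery and Kimmel, 2017).

Section 2 sets up the model, and Section 3 introduces fund systems. Section 4 states the main results. Section 5 treats special markets, which yield the lower bounds. Section 6 gives examples and Section 7 concludes. The longer proofs are in the appendices.

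## 2. Model formulation

### 2.1. Hidden Markov model

The hidden state $U_t\in\{1,\dots,n\}$, $n\ge2$, is a Markov chain with prior $p$ and transition matrices $Q_t=(q_t(i,l))$. For $t=0,\dots,T-1$, let $Y_t=(O_t,\mathbf r_t,\nu_t)$. Here $O_t\in\{1,\dots,m\}$ is a signal seen at time $t$. The vector $\mathbf r_t=(r_t^0,\dots,r_t^L)'$ contains the gross returns over $[t,t+1)$, and $\nu_t$ is the salary growth factor.

Given the chain, the $Y_t$ are independent, and the law of $Y_t$ depends only on $U_t$. It is specified by $\delta_t(i,j)=\Pr\{O_t=j\mid U_t=i\}$ and by a law of $(\mathbf r_t,\nu_t)$ for each pair $(U_t,O_t)=(i,j)$. Expectation under the latter law is written $\mathrm E_{t,i,j}$. The following assumption holds throughout.

**Assumption.** For all $t,i,j$, the vector $(\mathbf r_t,\nu_t)$ has finite second moments and $\mathrm E_{t,i,j}[\mathbf r_t\mathbf r_t']$ is positive definite.

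### 2.2. Wealth process and portfolio optimization problem

Let $\xi_t$ be the observed part of $Y_t$. We consider *signal information*, $\xi_t=O_t$, and *price information*, $\xi_t=Y_t$. Put $h_t=(\xi_0,\dots,\xi_{t-1})$.

A strategy consists of Borel functions $\pi_t(h_t,O_t)\in\mathbb R^L$, the amounts held in assets $1,\dots,L$. It is admissible if $\mathrm E|\pi_t|^2<\infty$ for all $t$. With excess returns $P_t=(r_t^l-r_t^0)_{l=1}^L$ and contribution rates $c_t(j)$, wealth and salary satisfy

$$W_{t+1}=r_t^0\big(W_t+c_t(O_t)s_t\big)+P_t'\pi_t,\qquad s_{t+1}=\nu_ts_t.\tag{1}$$

The problem is to find

$$\mathrm{Var}^*(\zeta)=\min\{\mathrm{Var}[W_T]:\ \pi\text{ admissible},\ \mathrm E[W_T]=\zeta\}.\tag{2}$$

**Remark 2.1.** Zhang et al. (2018) define admissibility by signal information, while their strategy also uses $W_t$ and $s_t$ and so falls under price information. Sections 3 and 4 hold in both cases. Their assumption that returns and salary growth are independent is not needed. To condition on $O_0$, take $p$ to be the posterior and make $O_0$ constant.

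## 3. The portfolio optimization problem with finitely many funds

Introduce a target $a\in\mathbb R$, and put $z_t=(W_t,s_t,a)'$ and $z=z_0$. Unit vectors are denoted by $e_k$. Equation (1) becomes

$$z_{t+1}=F_tz_t+e_1P_t'\pi_t,\qquad F_t=\begin{pmatrix}r_t^0&c_t(O_t)r_t^0&0\\0&\nu_t&0\\0&0&1\end{pmatrix}.$$

By the Assumption, there are constants $0<\lambda\le1\le\Lambda$ such that, for all $t,i,j$ and all $w\in\mathbb R$, $y\in\mathbb R^3$, $u\in\mathbb R^L$,

$$\mathrm E_{t,i,j}(r_t^0w+P_t'u)^2\ge\lambda(w^2+|u|^2),\qquad \mathrm E_{t,i,j}|F_ty+e_1P_t'u|^2\le\Lambda(|y|^2+|u|^2).\tag{3}$$

Let $V(p,z)=\min_\pi\mathrm E(W_T-a)^2$ be the optimal quadratic loss. The next lemma is the standard link between this loss and the frontier.

**Lemma 3.1.** *The minimum is attained, and $V(p,z)=A-2aD+(1-B)a^2$. Here $A$ is quadratic and $D$ is linear in $(W_0,s_0)$, while $B\in[0,1]$ does not depend on $z$. We have $B=0$ exactly when all strategies give the same mean. If $B>0$, the minimizer for $a^*=(\zeta-D)/B$ solves (2), and*

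$$\mathrm{Var}^*(\zeta)=\max_a\{V(p,z)-(a-\zeta)^2\}=\frac{(\zeta-D)^2}{B}+A-\zeta^2.\tag{4}$$

*The same statements hold within any finite-dimensional linear space of admissible strategies.*

**Proof.** See Appendix C.

We call the market *feasible* if $B>0$.

A *fund system of size $N$* consists of matrices $\Pi_t(j)\in\mathbb R^{L\times N}$ and Borel maps $\xi\mapsto R_t(\xi)\in\mathbb R^{N\times N}$. For $x\in\mathbb R^N$, it prescribes

$$\pi_t=\Pi_t(O_t)\,R_{t-1}(\xi_{t-1})\cdots R_0(\xi_0)\,x.\tag{5}$$

The $N$ columns of this matrix product are the funds. The member chooses the mix $x$ once, at time 0, and computes no filter.

Let $\ell=(1,0,-1,0,\dots,0)'\in\mathbb R^{3+N}$ and $H_T(i)=\ell\ell'$. Define

$$H_t(i)=\sum_{l=1}^nq_t(i,l)\,\mathrm E\big[G_t'H_{t+1}(l)G_t\mid U_t=i\big],\qquad G_t=\begin{pmatrix}F_t&e_1P_t'\Pi_t(O_t)\\0&R_t(\xi_t)\end{pmatrix}.\tag{6}$$

We require these expectations to be finite. Successive conditioning shows that strategy (5) has loss $(z,x)'H(z,x)$, where $H=\sum_ip_iH_0(i)$. It is therefore admissible, by inequality (C.1) below.

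Let $^+$ denote the Moore–Penrose inverse. The best mix and its loss are

$$\hat x(z)=-H_{xx}^+H_{xz}z,\qquad \hat V(p,z)=z'\big(H_{zz}-H_{zx}H_{xx}^+H_{xz}\big)z=:\hat A-2a\hat D+(1-\hat B)a^2.\tag{7}$$

Clearly $\hat V\ge V$.

## 4. The investment strategy and efficient frontier

**Theorem 4.1.** *Let $0<\varepsilon\le1$. The following statements hold under either information structure.*

*(i) Suppose that all $q_t(i,l)\ge\gamma>0$, and let $d=\lceil\log_4(4T/\varepsilon)\rceil$. There is a fund system of size*

$$N=3n^2\big(1+\lfloor\log_2(1/\gamma)\rfloor\big)^{n-1}\binom{d+n-1}{n-1}\tag{8}$$

*such that $\hat V(p,z)\le(1+\varepsilon)V(p,z)$ for all $z$ and all priors with $\min_ip_i\ge\gamma$.*

*(ii) For arbitrary transition matrices, there is a fund system of size*

$$N\le C_n\big[T^2\log(3\Lambda/\lambda)+\log(1/\varepsilon)\big]^{2n-2}$$

*such that $\hat V(p,z)\le V(p,z)+\varepsilon|z|^2$ for all $z$ and all priors. The constant $C_n$ depends only on $n$.*

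*(iii) Fix $n$. Suppose that the laws have finite support, and that the data are rational and listed period by period. Then a rational system as in (ii), together with its matrices $H_0(i)$, can be computed in a number of bit operations polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof.** See Appendix A.

The size (8) does not depend on the number of assets, the number of signals, or the laws of returns and salary. The proof rests on two lemmas.

**Lemma 4.1.** *Let $\Phi_1,\dots,\Phi_n$ be nonnegative quadratic forms on $\mathbb R^{3n}\times\mathcal X$, where the real vector space $\mathcal X$ is complete for the seminorm $(\sum_i\Phi_i(0,v))^{1/2}$. Write $\Phi_p=\sum_ip_i\Phi_i$. Let $0<\gamma\le1/n$, let $d\ge0$ be an integer, and define $N$ by (8).*

*There are a linear map $\Psi:\mathbb R^N\to\mathcal X$ and a Borel map $\chi(p,b)\in\mathbb R^N$ such that, for every $b\in\mathbb R^{3n}$ and every probability vector $p$ with entries at least $\gamma$,*

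$$\Phi_p\big(b,\Psi\chi(p,b)\big)\le(1+2\cdot4^{-d})\min_v\Phi_p(b,v),\qquad|\chi(p,b)|^2\le N|b|^2.$$

*Moreover, $\Phi_i(0,\Psi e_k)\le\gamma^{-1}n^{2d}\max_c\sum_l\Phi_l(e_c,0)$ for all $i$ and $k$.*

**Proof.** See Appendix B.

A *path* is a sequence of values of $(U_t,O_t)_{t<T}$. Expectation given a path is defined by the product of the prescribed laws, even if the path has probability zero.

**Lemma 4.2.** *Let $\kappa=3\Lambda(\Lambda/\lambda)^T$. For all $p$ and $z$, some strategy attaining $V(p,z)$ is square integrable given every path and satisfies $\mathrm E[|z_t|^2\mid\text{path}]\le\kappa^t|z|^2$ for every path and every $t\le T$.*

**Proof.** See Appendix C.

We now return to problem (2).

**Theorem 4.2.** *Take a system from Theorem 4.1 and a prior that it covers. Suppose that $B>0$ and $\varepsilon\le B/2$. Then $\hat B\ge B/2$. For every $\zeta$, strategy (5) with $x=\hat x\big(W_0,s_0,(\zeta-\hat D)/\hat B\big)$ has mean exactly $\zeta$ and variance*

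$$\widehat{\mathrm{Var}}(\zeta)=\frac{(\zeta-\hat D)^2}{\hat B}+\hat A-\zeta^2.$$

*In case (i),*

$$\mathrm{Var}^*(\zeta)\le\widehat{\mathrm{Var}}(\zeta)\le(1+2\varepsilon/B)\,\mathrm{Var}^*(\zeta).$$

*In cases (ii) and (iii),*

$$\mathrm{Var}^*(\zeta)\le\widehat{\mathrm{Var}}(\zeta)\le\mathrm{Var}^*(\zeta)+2\varepsilon\big(W_0^2+s_0^2+(a^*)^2\big).$$

**Proof.** Comparing the coefficients of $a^2$ gives $\hat B\ge B-\varepsilon$ in all cases. Lemma 3.1, applied to the funds, then gives the mean and the variance. The lower bounds hold by the definition of $\mathrm{Var}^*$.

In case (i), put $\beta=1-B$. Since $V\ge0$, we can write $V=v_0+\beta(a-a_0)^2$ with $v_0\ge0$. Formula (4) gives

$$\mathrm{Var}^*(\zeta)=v_0+\frac\beta B(\zeta-a_0)^2,\qquad\widehat{\mathrm{Var}}(\zeta)\le(1+\varepsilon)v_0+\frac{(1+\varepsilon)\beta}{B-\varepsilon\beta}(\zeta-a_0)^2.$$

The claim follows from $(1+\varepsilon)B/(B-\varepsilon\beta)=1+\varepsilon/(B-\varepsilon\beta)\le1+2\varepsilon/B$.

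In the other cases, (4) gives

$$\widehat{\mathrm{Var}}(\zeta)\le\varepsilon(W_0^2+s_0^2)+A-\zeta^2+\frac{(\zeta-D)^2}{B-\varepsilon}.$$

Now use $1/(B-\varepsilon)\le1/B+2\varepsilon/B^2$. ∎

## 5. Some special cases

### 5.1. The case with one risk-free asset

Let $r_t^0=1$ and $c_t=0$. Then $V=(1-B)(a-W_0)^2$, and $B<1$ by (3). If $B>0$, then

$$\mathrm{Var}^*(\zeta)=\frac{1-B}{B}(\zeta-W_0)^2.\tag{9}$$

The maximal Sharpe ratio $S$ satisfies $1+S^2=1/(1-B)$. In the setting of Theorem 4.1(i), the funds therefore achieve $1+\hat S^2\ge(1+S^2)/(1+\varepsilon)$, even when $S$ grows exponentially with $T$.

We call such a market *binary* if also $L=1$ and $P_t=\pm1$. The size of $P_t$ is immaterial, since changing it only rescales $\pi_t$. In the rest of this section $z=(1,1,2)'$, so that $V=1-B\le1$.

### 5.2. Markets that need many funds

**Theorem 5.1.** *For each $n\ge2$ there are $c_n,\varepsilon_n>0$ with the following property. Let $T\ge2$, $0<\gamma\le1/(3n)$ and $0<\varepsilon\le\varepsilon_n$. Under either information structure, there is a binary market with all $q_t(i,l)\ge1/(2n)$ in which the following holds. If an $N$-dimensional linear space of admissible strategies contains, for each prior with entries at least $\gamma$, a strategy with loss at most $V(p,z)+\varepsilon$, then*

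$$N\ge c_n\big[\min\{\log(1/\gamma),\log(1/\varepsilon)\}\cdot\log(1/\varepsilon)\big]^{n-1}.$$

*Under price information, one market serves for all $\gamma$ and $\varepsilon$.*

**Proof.** See Appendix D.

Since $V\le1$, relative error $\varepsilon$ implies additive error $\varepsilon$. In the range of Theorem 5.1, the size (8) is thus optimal up to a factor depending on $n$ whenever $\varepsilon\le\min\{\gamma,1/T\}$. Taking $\gamma=\varepsilon$ shows that the power $2n-2$ of $\log(1/\varepsilon)$ in Theorem 4.1(ii) is optimal. Under price information, no finite fund system is exact in general.

### 5.3. The case with many hidden states

**Theorem 5.2.** *Suppose that $n$ is part of the input and that the investor has price information. For every fixed $C\ge1$, it is PSPACE-hard to compute a number in $[\mathrm{Var}^*(\zeta),C\,\mathrm{Var}^*(\zeta)]$. This holds for feasible binary markets with rational data, two signals and strictly positive transition matrices. Unless P = PSPACE, Theorem 4.1(iii) fails for variable $n$.*

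**Proof.** See Appendix E.

## 6. Numerical analysis

### 6.1. A two-period example

Take a binary market with $T=n=2$, $m=1$, $Q_t=I$ and $p=(1/2,1/2)$. Let $P_t=1$ with probability $3/4$ in state 1 and $1/2$ in state 2. The outcomes $++,+-,-+,--$ have probabilities $13/32,\,7/32,\,7/32,\,5/32$. Hence $\mathrm E P_t=1/4$ and $\mathrm E[P_0P_1]=1/8$.

Under signal information, strategies are deterministic, and $B=2(1/4)^2/(1+1/8)=1/9$.

Under price information, the trading gains are exactly the payoffs whose four values sum to zero. Therefore $1/(1-B)=2(1/13+2/7+1/5)=512/455$.

The recursion (A.6)–(A.14) of Zhang et al. (2018) gives $1-B=(15/16)^2$. For $\zeta-W_0=1$ we obtain the following variances.

| Frontier | Variance |
|---|---|
| Signal information | $8$ |
| Price information | $455/57\approx7.98$ |
| Formula (19) of Zhang et al. (2018) | $225/31\approx7.26$ |

The last value is unattainable under either information structure.

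### 6.2. The number of funds

For a bull and a bear state, (8) reads $N=12(1+\lfloor\log_2(1/\gamma)\rfloor)(d+1)$. Take 40 years of monthly decisions and $\gamma=0.005$. Relative error $10^{-6}$ in the loss then needs at most 1632 funds, and $10^{-12}$ needs at most 2592. With only two signals, the history tree has $2^{480}$ leaves.

## 7. Conclusion

For a fixed number of hidden states, the history tree of the mean–variance pension problem can be replaced by a fund system whose size is polylogarithmic in $1/\varepsilon$, with optimal exponent. For finitely supported rational data this gives a polynomial-time method. The proof uses the linear structure of the strategy space and does not cover short-selling constraints. We do not know whether the factor $T^2$ in Theorem 4.1(ii) is necessary.

## Appendix A. Proof of Theorem 4.1

In Steps 1 and 2, all $q_t(i,l)\ge\gamma$, and $d$ and $N$ are as in part (i). A parameter $\eta\in[0,1]$ allows for rounding.

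**Step 1: construction.** Put $\tilde H_T(i)=\ell\ell'$. Suppose that positive semidefinite matrices $\tilde H_{t+1}(l)$ have been chosen, and let $\bar H(i)=\sum_lq_t(i,l)\tilde H_{t+1}(l)$.

Consider pairs $v=(u,f)$, where $u:\{1,\dots,m\}\to\mathbb R^L$ and $f$ is a Borel function of $\xi_t$ with values in $\mathbb R^N$. For $y\in\mathbb R^3$, define

$$\Phi_i(y,v)=\mathrm E[Z'\bar H(i)Z\mid U_t=i],\qquad Z=\big(F_ty+e_1P_t'u(O_t),\ f(\xi_t)\big).$$

Let $\mathcal X$ be the space of pairs with $\Phi_i(0,v)<\infty$ for all $i$. It contains every pair $(u,0)$.

We check that $\mathcal X$ is complete. Let $\rho_i$ be the density of $\xi_t$ given $U_t=i$ with respect to a dominating measure $\mu$, and put $\Sigma(\xi)=\sum_i\rho_i(\xi)\bar H_{xx}(i)$. The map $(0,f)\mapsto\Sigma^{1/2}f$ is isometric. Its image is the closed subspace of $L^2(\mu;\mathbb R^N)$ of functions taking values in the range of $\Sigma(\xi)$ almost everywhere. Adding the finite-dimensional space of pairs $(u,0)$ preserves completeness.

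Apply Lemma 4.1 to the forms $(b,v)\mapsto\Phi_i(b^i,v)$, where $b=(b^1,\dots,b^n)\in\mathbb R^{3n}$. This gives maps $\Psi_t$ and $\chi_t$. Define $\Pi_t$ and $R_t$ by $\Psi_tx=(\Pi_t(\cdot)x,R_t(\cdot)x)$. Choose symmetric matrices $\tilde H_t(i)$ such that

$$0\le(y,x)'\tilde H_t(i)(y,x)-\Phi_i(y,\Psi_tx)\le\eta(|y|^2+|x|^2)\quad\text{for all }y,x.\tag{A.1}$$

Recursion (6) is monotone in the semidefinite order. Hence $H_t(i)$ is finite and $H_t(i)\preceq\tilde H_t(i)$.

**Step 2: comparison with an arbitrary strategy.** Let $\min_ip_i\ge\gamma$, and let $\pi$ be admissible with state process $z_t$. Put

$$\varphi_t(i)=\Pr\{U_t=i\mid h_t\},\qquad b_t^i=\mathrm E[z_t\mid h_t,U_t=i].$$

For $t\ge1$, $\varphi_t(i)$ is an average of the numbers $q_{t-1}(l,i)$. Thus $\varphi_t(i)\ge\gamma$ for all $t$. Set $x_t=\chi_t(\varphi_t,b_t)$ for $t<T$, and $x_T=0$. Each $x_t$ is a function of $h_t$, and Jensen's inequality gives $\mathrm E|x_t|^2\le(N/\gamma)\mathrm E|z_t|^2$. Define

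$$J_t=\mathrm E\big[(z_t,x_t)'\tilde H_t(U_t)(z_t,x_t)\big].$$

Then $J_T=\mathrm E(W_T-a)^2$. Also $\hat V(p,z)\le J_0$, because $x_0$ is deterministic.

Fix $t<T$ and use the forms $\Phi_i$ of period $t$. The pair $v_t=(\pi_t(h_t,\cdot),x_{t+1}(h_t,\cdot))$ lies in $\mathcal X$ almost surely, by square integrability and $\varphi_t\ge\gamma$. Given $(U_t,Y_0,\dots,Y_{t-1})$, the variables $Y_t$ and $U_{t+1}$ are independent, with laws depending only on $U_t$. Hence

$$J_{t+1}=\mathrm E\,\Phi_{U_t}(z_t,v_t).$$

For any $v\in\mathcal X$ determined by $h_t$, expansion around the conditional means gives

$$\mathrm E[\Phi_{U_t}(z_t,v)\mid h_t]=\sum_i\varphi_t(i)\Phi_i(b_t^i,v)+\mathrm E\big[\Phi_{U_t}(z_t-b_t^{U_t},0)\mid h_t\big].$$

The last term is nonnegative and does not involve $v$. Apply this identity with $v=\Psi_tx_t$ and with $v=v_t$. Lemma 4.1, (A.1) and $2\cdot4^{-d}\le\varepsilon/(2T)$ yield

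$$J_t\le\Big(1+\frac{\varepsilon}{2T}\Big)J_{t+1}+\eta(1+N/\gamma)\,\mathrm E|z_t|^2.$$

Since $(1+\varepsilon/(2T))^T\le1+\varepsilon$, we conclude that

$$\hat V(p,z)\le(1+\varepsilon)\Big[\mathrm E(W_T-a)^2+\eta(1+N/\gamma)\sum_{t<T}\mathrm E|z_t|^2\Big].\tag{A.2}$$

Taking $\eta=0$ and an optimal $\pi$ proves (i).

**Step 3: arbitrary transitions.** Put

$$\varepsilon'=\frac{\varepsilon}{8\kappa^T},\qquad\gamma=\frac{\varepsilon}{32nT\kappa^T}.$$

Define a perturbed market by $Q_t^\gamma=(1-n\gamma)Q_t+\gamma\mathbf1\mathbf1'$ and $p^\gamma=(1-n\gamma)p+\gamma\mathbf1$. Run Step 1 in this market with accuracy $\varepsilon'$ and any $\eta\le\varepsilon/(8T(1+N/\gamma)\kappa^T)$. The resulting system does not depend on $p$. Its size obeys the bound in (ii), since $\log\kappa^T\le2T^2\log(3\Lambda/\lambda)$.

Let $w=(1-n\gamma)^T$, so that $w\ge1-n\gamma T\ge1/2$. The perturbed law of the path is $w$ times the original law plus $1-w$ times another probability law. Hence every strategy has original loss at most $w^{-1}$ times its perturbed loss. Likewise, $q_t\le q_t^\gamma/(1-n\gamma)$ shows that the matrices (6) remain finite in the original market.

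Now take the strategy of Lemma 4.2 for the original market. Since $(W_T-a)^2\le2|z_T|^2$, we have $V\le2\kappa^T|z|^2$. The perturbed loss of this strategy is at most

$$wV+2n\gamma T\kappa^T|z|^2=wV+\frac{\varepsilon}{16}|z|^2.$$

Inequality (A.2) in the perturbed market therefore gives

$$\hat V(p,z)\le\frac{1+\varepsilon'}{w}\Big[wV+\frac{\varepsilon}{16}|z|^2+\frac\varepsilon8|z|^2\Big]\le V+\varepsilon'V+\frac{3\varepsilon}4|z|^2\le V+\varepsilon|z|^2.$$

This proves (ii).

**Step 4: bit complexity.** Here "polynomial" means polynomial in the input length and $\log(1/\varepsilon)$. We may assume that $\varepsilon$ is a power of 2. Exact semidefiniteness tests give valid $\lambda$ and $\Lambda$ that are powers of 2, lie within a factor 2 of the best constants, and have polynomial length. Let $\eta$ be the largest power of 2 allowed in Step 3. Then $N$, $d$, $\log(1/\gamma)$ and $\log(1/\eta)$ are polynomial.

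The space $\mathcal X$ now has polynomial dimension. The operator $M_i$ of Appendix B is represented by the rational matrix $S^+S_i$. Here $S$ is the $\mathcal X$-block of the matrix of $\Phi_\sigma$, and $S_i$ consists of the $\mathcal X$-rows of the matrix of $\sigma_i\Phi_i$. The power series coefficients there satisfy $u_\alpha=\sum_{i:\alpha_i>0}M_iu_{\alpha-e_i}$, a recursion of depth $d$. One period therefore takes polynomial time, provided that $\tilde H_{t+1}$ has polynomial length.

To obtain $\tilde H_t(i)$, round the matrix of $\Phi_i(y,\Psi_tx)$ symmetrically to the nearest multiples of $\eta/(2N+6)$, and add $\eta I/2$. The rounding error has operator norm at most $\eta/4$, so (A.1) holds. All entries remain multiples of $\eta/(2N+6)$.

It remains to bound the entries. By (3) and (A.1), the largest norm $k_t$ of the $3\times3$ upper left blocks satisfies $k_T=2$ and $k_t\le\Lambda k_{t+1}+1$. Thus $k_t$ and $\Lambda k_{t+1}$ are at most $(T+2)\Lambda^T$. By the last assertion of Lemma 4.1, the other diagonal entries are at most $\gamma^{-1}n^{2d}(T+2)\Lambda^T+1$. Positive semidefiniteness bounds the off-diagonal entries. Hence all $\tilde H_t$, $\Pi_t$ and $R_t$ have polynomial length, uniformly in $t$.

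Finally, evaluate (6) exactly with the original $Q_t$. This recursion is linear in $H$, so each period adds polynomially many digits to the numerators and to a common denominator. ∎

## Appendix B. Proof of Lemma 4.1

Divide $p$ by its first largest entry $p_{i_0}$. This does not affect the assertion, and the entries now lie in $[\gamma,1]$. Write $p_i=\sigma_i(1-\theta_i)$, where $\sigma_i=2^{-\lfloor\log_2(1/p_i)\rfloor}$. Then $0\le\theta_i<1/2$ and $\theta_{i_0}=0$, and

$$\Phi_p\le\Phi_\sigma\le2\Phi_p.$$

At most $n(1+\lfloor\log_2(1/\gamma)\rfloor)^{n-1}$ pairs $(i_0,\sigma)$ occur. Fix one.

Let $\mathcal H$ be $\mathbb R^{3n}\times\mathcal X$ modulo null vectors, with squared norm $\Phi_\sigma$. The image $\mathcal H_0$ of $\{0\}\times\mathcal X$ is complete. Let $\langle\cdot,\cdot\rangle_i$, $\langle\cdot,\cdot\rangle_\sigma$ and $\langle\cdot,\cdot\rangle_p$ be the bilinear forms of $\Phi_i$, $\Phi_\sigma$ and $\Phi_p$. The Riesz theorem defines operators $M_i:\mathcal H\to\mathcal H_0$ by

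$$\langle M_iu,w\rangle_\sigma=\sigma_i\langle u,w\rangle_i\qquad(w\in\mathcal H_0).$$

By the Cauchy–Schwarz inequality, $\|M_i\|\le1$, and $M(\theta)=\sum_i\theta_iM_i$ has norm at most $1/2$. The sum $\sum_iM_i$ is the orthogonal projection onto $\mathcal H_0$. Set

$$u_0=\Big(I-\sum_iM_i\Big)(b,0),\qquad u=\sum_{k\ge0}M(\theta)^ku_0,\qquad u^{(d)}=\sum_{k=0}^dM(\theta)^ku_0.$$

All three vectors lie in $(b,0)+\mathcal H_0$, and $u_0$ minimizes $\Phi_\sigma$ on this set. For $w\in\mathcal H_0$,

$$\langle u,w\rangle_p=\langle u-M(\theta)u,w\rangle_\sigma=\langle u_0,w\rangle_\sigma=0.$$

So $u$ minimizes $\Phi_p$ on the same set. By Pythagoras' theorem,

$$\Phi_p(u^{(d)})-\Phi_p(u)=\Phi_p(u^{(d)}-u)\le4^{-d}\Phi_\sigma(u_0)\le4^{-d}\Phi_\sigma(u)\le2\cdot4^{-d}\Phi_p(u).$$

Expand in the $n-1$ variables $\theta_i$, $i\ne i_0$:

$$u^{(d)}-(b,0)=\sum_{|\alpha|\le d}\ \sum_{c=1}^{3n}\theta^\alpha b_c\,v_{\alpha,c}.$$

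The $3n\binom{d+n-1}{n-1}$ vectors $v_{\alpha,c}\in\mathcal H_0$ do not depend on $\theta$ or $b$. Take their representatives in $\mathcal X$, over all pairs $(i_0,\sigma)$, as the vectors $\Psi e_k$, adding zeros if necessary. Let $\chi(p,b)$ have entries $\theta^\alpha b_c$ in the block belonging to $p$, and zeros elsewhere. Both displayed assertions of the lemma follow.

Finally, each $v_{\alpha,c}$ is a sum of at most $n^d$ images of $(e_c,0)$ under contractions. The last assertion follows from $\gamma\Phi_i\le\Phi_\sigma\le\sum_l\Phi_l$. ∎

## Appendix C. Proofs of Lemmas 3.1 and 4.2

Let $\mathcal F_t=\sigma(h_t,O_t)$. Define the gain of a strategy by $g_0=0$ and $g_{t+1}=r_t^0g_t+P_t'\pi_t$. Then $W_T=X+g_T$, where $X\in L^2$ is the terminal wealth of the zero strategy.

Given $(Y_0,\dots,Y_{k-1},U_k,O_k)$, both $g_k$ and $\pi_k$ are known. Applying (3) for $k=T-1,\dots,t$ gives, for every strategy,

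$$\mathrm E[g_T^2\mid\mathcal F_t]\ge\lambda^T|\pi_t|^2.\tag{C.1}$$

Together with the upper bound in (3), this shows that $\pi\mapsto g_T$ is bounded and bounded below in $L^2$. The admissible gains therefore form a closed subspace.

**Proof of Lemma 3.1.** Let $\mathcal P$ be the orthogonal projection onto this subspace, or onto the gains of the given finite-dimensional space. The optimal terminal wealth for target $a$ is $X+\mathcal P(a-X)$. Its loss has the stated form, with

$$A=\|X-\mathcal PX\|^2,\qquad D=\mathrm E[X-\mathcal PX],\qquad B=\|\mathcal P1\|^2.$$

Its mean is $D+aB$. Moreover, $B=0$ exactly when all gains have mean zero.

Every strategy with mean $\zeta$ has variance $\mathrm E(W_T-a)^2-(a-\zeta)^2\ge V(p,z)-(a-\zeta)^2$, for all $a$. Equality holds for $a=a^*$ and the corresponding minimizer. ∎

**Proof of Lemma 4.2.** Let $\pi$ be optimal and fix $t$. Write $W_T-a=X'+g'$, where $g'$ is the gain of $(0,\dots,0,\pi_t,\dots,\pi_{T-1})$.

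For each $E\in\mathcal F_t$, the variable $1_Eg'$ is an admissible gain, so it is orthogonal to $X'+g'$. Hence $\mathrm E[(X'+g')g'\mid\mathcal F_t]=0$. The variable $X'$ is the value of $W_T-a$ when the strategy is set to zero from time $t$ on. By (C.1), the Cauchy–Schwarz inequality and (3),

$$\lambda^T|\pi_t|^2\le\mathrm E[g'^2\mid\mathcal F_t]\le\mathrm E[X'^2\mid\mathcal F_t]\le2\Lambda^T\mathrm E[|z_t|^2\mid\mathcal F_t]\quad\text{a.s.}$$

Put $K=2(\Lambda/\lambda)^T$. We modify $\pi_0,\pi_1,\dots$ in turn on null sets. Let $m_t$ be the maximum of $\mathrm E[|z_t|^2\mid\text{path}]$ over all paths, for the modified strategy.

- Under price information, $z_t$ is a function of $h_t$. Set $\pi_t=0$ wherever $|\pi_t|^2>K|z_t|^2$.
- Under signal information, set $\pi_t=0$ on signal histories of probability zero. On the other histories, $\mathrm E[|z_t|^2\mid\mathcal F_t]$ is an average over paths and is at most $m_t$.

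In both cases $\mathrm E[|\pi_t|^2\mid\text{path}]\le Km_t$ for every path. By (3), $m_{t+1}\le\Lambda(1+K)m_t\le\kappa m_t$. ∎

## Appendix D. Proof of Theorem 5.1

The constants $C_1,C_2,\dots$ depend only on $n$.

**The market.** Let $Q_t=I/2+\mathbf1\mathbf1'/(2n)$. Let $\mu$ be the uniform probability measure on the open simplex $\{\omega\in(0,1)^n:\sum_i\omega_i=1\}$. Given $U_0=i$, draw $\omega$ with density $n\omega_i$ with respect to $\mu$.

Consider price information first. Take $m=1$, let $\nu_0\in[1,2]$ be an injective Borel function of $\omega$, and let $\nu_t=1$ for $t\ge1$. For $t\ne1$, let $P_t$ be an independent fair sign. The sign $P_1$ has mean $1/2$ if $U_1=n$, and mean 0 otherwise. The Assumption holds, and

$$u_p(\omega):=\mathrm E[P_1\mid\omega]=\frac{\psi_p(\omega)}4+\frac1{4n},\qquad\psi_p(\omega)=\frac{p_n\omega_n}{\sum_ip_i\omega_i}.$$

The variable $1-u_pP_1$ is orthogonal to all gains, so $u_pP_1$ is the optimal gain. The excess loss of a strategy is thus $\mathrm E(g_T-u_pP_1)^2$. Drop the orthogonal terms with $t\ge2$ and use $\mathrm{Var}(P_1\mid Y_0)\ge3/4$. The excess loss is then at least $\frac34\mathrm E(\bar\pi_1-u_p)^2$, where $\bar\pi_1(\omega)$ is the average of $\pi_1$ over $P_0$. Consequently, excess loss at most $\varepsilon$ implies

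$$\mathrm E(\bar\pi_1-u_p)^2\le5\varepsilon.\tag{D.1}$$

Under signal information, let $O_0$ instead be the cell containing $\omega$ in a finite partition, and let later signals be constant. Choose the partition so that every $u_p$ with $\min_ip_i\ge\gamma$ oscillates by at most $\sqrt\varepsilon$ on each cell. The same argument applies with $\mathrm E[u_p\mid O_0]$ in place of $u_p$. Since $2\cdot\frac43\varepsilon+2\varepsilon\le5\varepsilon$, we again obtain (D.1).

**Reduction to a convolution.** Take integers $1\le k\le d$ with $e^{-k}/n\ge\gamma$. Use the coordinates $x_i=\log(p_i/p_n)$ and $y_i=\log(\omega_n/\omega_i)$, $i<n$. Restrict $x$ to $\Omega=[-k,0]^{n-1}$. Then $p_i\ge e^{-k}/n\ge\gamma$, and the density of $\omega$ with respect to $\mu$ is at least $e^{-k}$.

Let $\mathcal W$ be spanned by the constants and by the functions $\bar\pi_1$ of the given strategy space. Then $\dim\mathcal W\le N+1$, and (D.1) gives

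$$\operatorname{dist}_{L^2(\mu)}(\psi_p,\mathcal W)^2\le80e^k\varepsilon\qquad(x\in\Omega).\tag{D.2}$$

Define

$$K(v)=\frac{\exp(\sum_iv_i/n)}{1+\sum_ie^{v_i}}\quad(v\in\mathbb R^{n-1}),\qquad\mathcal Kf(y)=\int_\Omega K(x-y)f(x)\,dx.$$

Then $K(x-y)=e^{\sum x_i/n}e^{-\sum y_i/n}\psi_p(\omega)$. Comparing the mean and the maximum of $v_1,\dots,v_{n-1},0$ shows that $K(v)\le e^{-|v|_\infty/n}$.

Insert the identity $1/b=\int_0^\infty e^{-bt}dt$. For $\operatorname{Re}s_i=1/n$, this gives

$$\int\frac{e^{s\cdot v}}{1+\sum_ie^{v_i}}\,dv=\Gamma\Big(1-\sum_is_i\Big)\prod_i\Gamma(s_i).$$

The Gamma function has no zeros. By Stirling's formula, the Fourier transform of $K$ therefore satisfies $|\hat K(\tau)|\ge e^{-C_1(1+|\tau|_\infty)}$.

**The dimension count.** Let $\mathcal S$ be the space of functions supported on $\Omega$ that are constant on the grid cubes of side $1/d$. Its dimension is $(kd)^{n-1}$.

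For $f\in\mathcal S$, the modulus of $\hat f$ is that of a trigonometric polynomial times $\prod_i\frac{\sin(\tau_i/2d)}{\tau_i/2d}$. The central period cell lies in $[-4d,4d]^{n-1}$, and on it each of these factors is at least $1/2$. By Parseval's identity, this cell carries at least the share $4^{1-n}$ of $\|\hat f\|_2^2$. Hence

$$\|\mathcal Kf\|_2\ge2e^{-C_2d}\|f\|_2.$$

By the decay of $K$ and Young's inequality, there is a box $E=[-C_3d,C_3d]^{n-1}$ outside which $\mathcal Kf$ has norm at most $e^{-C_2d}\|f\|_2$. Thus

$$\|\mathcal Kf\|_{L^2(E)}\ge e^{-C_2d}\|f\|_2\qquad(f\in\mathcal S).\tag{D.3}$$

In the coordinates $y$, the measure $\mu$ has density $(n-1)!\,\omega_1\cdots\omega_n$. This is at least $e^{-C_4d}$ on $E$. Let $\mathcal W'$ be the restriction of $e^{-\sum y_i/n}\mathcal W$ to $E$. By (D.2), every $K(x-\cdot)$ with $x\in\Omega$ lies within $e^{C_5d}\sqrt\varepsilon$ of $\mathcal W'$ in $L^2(E)$.

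Suppose that $(kd)^{n-1}>N+1$. Then some $f\in\mathcal S$ with $\|f\|_2=1$ has $\mathcal Kf\perp\mathcal W'$ in $L^2(E)$. By (D.3) and Minkowski's inequality,

$$e^{-C_2d}\le\operatorname{dist}(\mathcal Kf,\mathcal W')\le\|f\|_1e^{C_5d}\sqrt\varepsilon\le k^{(n-1)/2}e^{C_5d}\sqrt\varepsilon.$$

This forces $\varepsilon>e^{-C_6d}$.

Now choose $d=\lfloor\log(1/\varepsilon)/C_6\rfloor$ and $k=\min\{d,\lfloor\log(1/(n\gamma))\rfloor\}$. For small $\varepsilon_n$ we have $d\ge2$, and then $k\ge1$. Since $\varepsilon\le e^{-C_6d}$, it follows that $N\ge(kd)^{n-1}-1\ge\frac12(kd)^{n-1}$. This is the stated bound. ∎

## Appendix E. Proof of Theorem 5.2

Deciding the truth of a formula

$$\forall\alpha_0\exists\beta_0\cdots\forall\alpha_{k-1}\exists\beta_{k-1}\ \phi,$$

with $\phi$ in conjunctive normal form, is PSPACE-complete (Stockmeyer and Meyer, 1973). Let the variables take the values $\pm1$, and let $\phi$ have $K$ clauses. Put $T=k+1$. We may assume that $C$ is an integer.

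**An auxiliary market.** The hidden state is $(c,f,\alpha,\beta)$, where $c$ is a clause, $f\in\{0,1\}$ and $\alpha,\beta=\pm1$. Thus $n=8K$. Initially $c$ is uniform and $f=0$. At every time, $\alpha$ and $\beta$ are fresh independent fair signs.

The clause never changes. After time $t<k$, the flag $f$ is set to 1 if the assignment $(\alpha_t,\beta_t)=(\alpha,\beta)$ makes a literal of $c$ true. Otherwise it keeps its value.

For $t<k$, let $O_t=\alpha$ and $P_t=\beta$. At time $k$, let $O_k=f$, with $P_k=1$ if $f=1$ and $P_k=\beta$ if $f=0$. Take $\nu_t=1$. The shortfall $y_t=2-W_t$ satisfies $y_0=1$ and $y_{t+1}=y_t-P_t\pi_t$.

*Suppose that the formula is true.* Let $\beta_t^*(O_0,\dots,O_t)$ be winning replies. Use $\pi_t=-\beta_t^*y_t$ for $t<k$, and $\pi_k=y_k$. Before time $k$, the shortfall doubles if $P_t=\beta_t^*$ and vanishes otherwise. If $y_k\ne0$, all clauses are satisfied, so $P_k=1$. Hence $y_T=0$ almost surely. Moreover, $|y_T|\le2^T$ for every sequence of signals and signs.

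*Suppose that the formula is false.* Fix any strategy, and consider a history of $t$ rounds from which the universal player wins. We claim that the conditional loss is at least $2^{t-k}y_t^2/K$.

For $t=k$, the clause $c$ is independent of the history, so $f=0$ with probability at least $1/K$. In that event $P_k$ is fair, and the conditional loss is at least $y_k^2$.

For $t<k$, the signal is a winning universal move with probability at least $1/2$. Both values of $P_t$ then lead to histories from which the universal player wins. The average of $(y_t\pm\pi_t)^2$ is at least $y_t^2$, and the claim follows by backward induction. Every strategy therefore has loss at least $2^{-k}/K$.

**The final market.** Let $\eta=8^{-T}/(8CTK)$. Independently with probability $\eta$, replace each draw of the hidden state by a uniform draw. Independently with probability $\eta$, reverse each sign $P_t$.

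The resulting market has polynomial description length and strictly positive transitions, and it satisfies the Assumption. It is feasible, because $\mathrm E P_k=(1-2\eta)\Pr\{O_k=1\}>0$. Its law is a mixture that gives the auxiliary market weight at least $1-2T\eta\ge1/2$. Consequently,

$$V\le2T\eta\,4^T=\frac{2^{-T}}{4CK}\ \text{ if the formula is true},\qquad V\ge\frac{2^{-T}}K\ \text{ if it is false}.$$

By (9), $\mathrm{Var}^*(2)=V/(1-V)$. This is at most $2^{-T}/(2CK)$ in the first case and at least $2^{-T}/K$ in the second. An approximation within the factor $C$ therefore decides the formula.

So does an approximation of $V$ within $2^{-T}/(4K)$. If Theorem 4.1(iii) held for variable $n$, formula (7) would provide such an approximation in polynomial time. ∎

## References

Bachmayr, M., Cohen, A., 2017. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. Math. Comp. 86, 701–724.

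Çakmak, U., Özekici, S., 2006. Portfolio optimization in stochastic markets. Math. Methods Oper. Res. 63, 151–168.

Černý, A., Kallsen, J., 2007. On the structure of general mean-variance hedging strategies. Ann. Probab. 35, 1479–1531.

Cohen, A., Dahmen, W., Dolbeault, M., Somacal, A., 2023. Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971.

Corsi, M., Pham, H., Runggaldier, W.J., 2009. Numerical approximation by quantization of control problems in finance under partial observations. In: Handbook of Numerical Analysis, vol. XV. North-Holland, pp. 325–360.

Jeffery, S., Kimmel, S., 2017. Quantum algorithms for graph connectivity and formula evaluation. Quantum 1, 26.

Kara, A.D., Yüksel, S., 2022. Near optimality of finite memory feedback policies in partially observed Markov decision processes. J. Mach. Learn. Res. 23. arXiv:2010.07452.

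Li, D., Ng, W.L., 2000. Optimal dynamic portfolio selection: multiperiod mean–variance formulation. Math. Finance 10, 387–406.

Mania, M., Tevzadze, R., Toronjadze, T., 2008. Mean-variance hedging under partial information. SIAM J. Control Optim. 47, 2381–2409.

Markowitz, H., 1952. Portfolio selection. J. Finance 7, 77–91.

Papadimitriou, C.H., Tsitsiklis, J.N., 1987. The complexity of Markov decision processes. Math. Oper. Res. 12, 441–450.

Schweizer, M., 1995. Variance-optimal hedging in discrete time. Math. Oper. Res. 20, 1–32.

Stockmeyer, L.J., Meyer, A.R., 1973. Word problems requiring exponential time. In: Proc. 5th ACM Symposium on Theory of Computing, pp. 1–9.

Yao, H., Chen, P., Li, X., 2016. Multi-period defined contribution pension funds investment management with regime-switching and mortality risk. Insurance Math. Econom. 71, 103–113.

Zhang, L., Zhang, H., Yao, H., 2018. Optimal investment management for a defined contribution pension fund under imperfect information. Insurance Math. Econom. 79, 210–224.
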